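# Unavoidable Limits and an Optimal Regular Reformulation for Degenerate Programs on Compact, Locally Contractible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic, penalty and relaxation methods replace a degenerate program with a sequence of regular ones and solve those to first order. We determine the best guarantee that this strategy can give when the feasible set is compact and locally contractible, with no constraint qualification on the original problem. The reformulations considered satisfy the Mangasarian–Fromovitz condition, converge to the original problem and lift its feasible points continuously. They may use any number of auxiliary variables. Call a feasible point *essentially stationary* if the feasible points around it cannot be moved downhill continuously and at a uniform slope. Every such reformulation has approximate KKT points converging to each essentially stationary point. Conversely, a single reformulation with $5n+6$ auxiliary variables has no other limits, for all objectives at once. For semialgebraic sets, we characterize essential stationarity by the contractibility of local sublevel sets. For complementarity constraints, it is exactly C-stationarity under the MPCC-LICQ, and it is undecidable without that condition, even for linear data. The optimal reformulation is an existence result and is not claimed to be efficient.

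## 1. Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ x\in\Omega, \tag{P}$$

where $f$ is continuously differentiable and the constraints describing $\Omega$ need not satisfy any qualification. The leading example is the mathematical program with complementarity constraints,

$$\Omega=\{x\mid c_{\mathcal E}(x)=0,\ c_{\mathcal I}(x)\ge0,\ \min\{F_1(x),F_2(x)\}=0\}, \tag{MPCC}$$

with twice continuously differentiable constraint functions.

Coulibaly and Orban (2009) treat structured and unstructured degeneracy in the same way. They penalize the constraints, add elastic variables so that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds everywhere, and solve the resulting problems to first order only. Their aim is to obtain either a strongly stationary point or a certificate that the MPCC itself is degenerate.

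Their elastic problem does not always deliver this alternative (Example 2.1). The question behind their work remains, however. With complete freedom in the choice of penalties, relaxations and auxiliary variables, which spurious limits can be eliminated? Can they all be eliminated together, before the objective is known?

We answer both questions when $\Omega$ is compact and locally contractible. A *regular reformulation* (Definition 2.1) is a sequence of programs that satisfy the MFCQ, have compact level sets over bounded sets of $x$, converge to (P), and admit a continuous lifting of $\Omega$. A point is *essentially stationary* (Definition 1.1) if the feasible points near it admit no small descent displacements of uniform slope that depend continuously on the point. We prove the following.

1. For every regular reformulation, every essentially stationary point is a limit of approximate KKT points (Theorem 2.1).
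2. There is one regular reformulation, independent of $f$, whose approximate KKT points have no other limits (Theorem 4.1).

There is thus a strongest stationarity concept that regular reformulations can guarantee. It depends on the set $\Omega$ and not on its description. The second statement is the main result. Its difficulty is that removing one spurious limit may create others. We overcome this with a periodic auxiliary variable that merges finitely many reformulations and retains only their common defects.

We then identify the concept. For compact semialgebraic $\Omega$, it arises as the closure of the pairs of points and gradients at which a local strict sublevel set fails to be contractible (Theorem 5.1). For (MPCC) it coincides with C-stationarity wherever the MPCC-LICQ holds (Corollary 5.2). Without that condition, no algorithm can recognize it, even when all data are linear (Corollary 5.3).

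After the preliminaries of §1.3, we prove in §2 that essentially stationary points are unavoidable. The construction occupies §3, and §4 establishes its optimality. The characterizations are in §5, and §6 discusses the scope of the results.

### 1.1. Related Research

The elastic formulation is due to Gould et al. (2003). Stationarity concepts for MPCCs go back to Scheel and Scholtes (2000). Scholtes (2001) shows that his relaxation has C-stationary limits under the MPCC-LICQ. Kanzow and Schwartz (2015) examine several particular relaxations and find that those with stronger guarantees lose them when the subproblems are solved inexactly. Levin et al. (2025) give obstructions for exact smooth parametrizations.

Stronger conclusions are available by other means. These include second-order points (Anitescu et al., 2007), subproblems that keep a disjunctive constraint (Jia et al., 2023; Lämmel and Shikhman, 2026), and combinatorial subproblems (Nurkanović and Leyffer, 2025).

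The closest earlier work is topological. Jongen et al. (2009) show that C-stationary points govern the Morse theory of an MPCC under the MPCC-LICQ. Shikhman (2024) and Shikhman and Lämmel (2025) relate such points to saddle points of the Scholtes relaxation. Vichery (2013) defines a homological subdifferential through the microsupport of Kashiwara and Schapira (1990) and studies its behavior under approximation. Theorem 2.1 is in that spirit, and the criterion of Theorem 5.1 is a homotopical analogue of his definition. We know of no earlier result on the existence of an optimal reformulation.

Several tools are borrowed. Definition 1.1 is a one-step variant of the weak slope of Degiovanni and Marzocchi (1994) and Katriel (1994). The mapping tori of §3 are inspired by the circle trick of Mather (1965), and we turn maps into embeddings as in the Hénon map. Section 5 uses descending links as in Bestvina and Brady (1997), a deformation of cones modeled on the microlocal cut-off lemma, and a selection argument in the style of Michael (1956).

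### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean, $B(x,\rho)$ is a closed ball, $e$ is a vector of ones, and $D\pi$ is the Jacobian of $\pi$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The sphere $\mathbb S^{-1}$ is empty and bounds a ball consisting of one point. The empty set is not contractible.

*Definable* means definable in a fixed o-minimal structure over the real field (Coste, 2000). The reader may substitute "semialgebraic" throughout. Compact sets given by finitely many analytic constraints are also covered.

### 1.3. Assumptions and Basic Results

A feasible point $x$ of (MPCC) is *C-stationary* if

$$\nabla f(x)=Dc_{\mathcal E}(x)^T\lambda_{\mathcal E}+Dc_{\mathcal I}(x)^T\lambda_{\mathcal I}+DF_1(x)^Tz_1+DF_2(x)^Tz_2,$$

where the multipliers of inactive functions vanish, $\lambda_{\mathcal I}\ge0$, and $z_{1i}z_{2i}\ge0$ whenever $F_{1i}(x)=F_{2i}(x)=0$. It is *strongly stationary* if those pairs can be taken nonnegative. The *MPCC-LICQ* holds at $x$ if the gradients of the components of $c_{\mathcal E},c_{\mathcal I},F_1,F_2$ that vanish at $x$ are linearly independent.

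**Assumption 1.1.** *The set $\Omega$ is nonempty, compact and locally contractible.*

This holds for nonempty compact definable sets, because they can be triangulated. It also holds for a nonempty compact set (MPCC) that satisfies the MPCC-LICQ everywhere, because such a set is locally diffeomorphic to a cone.

Under Assumption 1.1 there is a continuous retraction $r$ of a neighborhood of $\Omega$ onto $\Omega$ (Hatcher, 2002, Theorem A.7). By compactness,

$$\|r(y)-y\|\to0\quad\text{as}\quad\operatorname{dist}(y,\Omega)\to0. \tag{1.1}$$

**Definition 1.1.** *The function $f$ admits* continuous descent *at $x\in\Omega$ if there is $\delta>0$ with the following property. For every $\epsilon>0$ there is a continuous map $h:\Omega\cap B(x,\delta)\to\Omega$ such that*

$$\|h(y)-y\|\le\epsilon\quad\text{and}\quad f(h(y))<f(y)-\delta\|h(y)-y\|\quad\text{for all }y. \tag{1.2}$$

*Otherwise $x$ is* essentially stationary *for $f$.*

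Let $\mathcal U$ be the set of pairs $(x,\xi)\in\Omega\times\mathbb R^n$ such that $x$ is essentially stationary for $y\mapsto\xi^Ty$.

**Lemma 1.1.** *Let $\Omega$ be closed.*

1. *A point $x\in\Omega$ is essentially stationary for $f$ if and only if $(x,\nabla f(x))\in\mathcal U$.*
2. *The set $\mathcal U$ is closed, contains $\Omega\times\{0\}$, and is invariant under positive scaling of $\xi$.*
3. *Essential stationarity is invariant under local $C^1$ changes of variables.*
4. *If $\xi^Td\ge0$ for every direction $d$ tangent to $\Omega$ at $x$, then $(x,\xi)\in\mathcal U$. In particular, local minimizers are essentially stationary.*

*Proof.* Suppose that $f$ admits continuous descent at $x$ with constant $\delta$. Let $\tilde x\in\Omega$ and $\tilde f\in C^1$ satisfy $\|\tilde x-x\|<\delta$ and $\|\nabla\tilde f(\tilde x)-\nabla f(\tilde x)\|<\delta/2$. Then $\tilde f-f$ is $\delta/2$-Lipschitz near $\tilde x$. Restrictions of the same maps $h$ show that $\tilde f$ admits continuous descent at $\tilde x$. This proves the first claim and the closedness of $\mathcal U$. The rest of the second claim is immediate.

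A $C^1$ diffeomorphism is locally bi-Lipschitz, so conjugating $h$ by it only changes the constants.

Finally, as $\epsilon\to0$ in (1.2), the normalized vectors $h(x)-x$ accumulate at a tangent direction $d$ with $\nabla f(x)^Td\le-\delta$. This proves the last claim. □

## 2. Regular Reformulations

Consider a sequence of programs

$$\underset{x\in\mathbb R^n,\ s\in\mathbb R^{m_k}}{\text{minimize}}\ f(x)+p_k(x,s)\quad\text{subject to}\ a_k(x,s)=0,\ b_k(x,s)\ge0, \tag{2.1}$$

where $p_k,a_k,b_k$ are $C^2$ on an open set. Let $Z_k$ be the feasible set within that open set. The data are allowed to depend on $f$.

**Definition 2.1.** *The sequence (2.1) is a* regular reformulation *of (P) if the following hold.*

- (R1) *The MFCQ holds at every point of $Z_k$.*
- (R2) *The set $\{(x,s)\in Z_k\mid\|x\|\le\rho,\ p_k(x,s)\le\rho\}$ is compact for all $k$ and $\rho$.*
- (R3) *If $(x^k,s^k)\in Z_k$ and $x^k\to x$ along a subsequence, then $\liminf p_k(x^k,s^k)\ge0$ along it, and the limit is $+\infty$ unless $x\in\Omega$.*
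- (R4) *There are continuous maps $\sigma_k:\Omega\to Z_k$ whose $x$-component tends to the identity and for which $p_k\circ\sigma_k\to0$, both uniformly.*

Conditions (R3) and (R4) express epigraphical convergence to (P), with a recovery sequence that is continuous in the point being recovered.

To see that the elastic problem qualifies, write all constraints, including complementarity, as smooth equalities and inequalities. The elastic problem has constraints $c(x)+s\ge0$ and $s\ge0$, and

$$p_k(x,s)=\nu_k\sum_{i\in\mathcal E}\big(c_i(x)+2s_i\big)+\nu_k\sum_{i\in\mathcal I}s_i,\qquad\nu_k\to\infty. \tag{2.2}$$

The direction $(0,e)$ gives (R1). On $Z_k$, each summand dominates both $s_i$ and the violation of the $i$th constraint, which gives (R2) and (R3). For (R4), take $\sigma_k(x)=(x,0)$.

Quadratic penalty functions are also regular reformulations. So is the Scholtes relaxation, whenever it satisfies the MFCQ.

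Let $L=f+p_k-\lambda^Ta_k-\zeta^Tb_k$. We call $(x,s)$ an *$(\epsilon,\eta)$-KKT point* of (2.1) if there are $\lambda$ and $\zeta\ge0$ with

$$\|\nabla_xL\|\le\epsilon,\qquad\max\big\{\|\nabla_sL\|,\ \|a_k\|,\ \|b_k^-\|,\ \max_i|\zeta_ib_{ki}|\big\}\le\eta. \tag{2.3}$$

An $(\epsilon,0)$-KKT point is an exact KKT point after a linear term of norm at most $\epsilon$ has been added to $f$.

**Theorem 2.1.** *Let Assumption 1.1 hold, let $x^*$ be essentially stationary for $f$, and let (2.1) be any regular reformulation. For all large $k$ there are $(\epsilon_k,0)$-KKT points $(x^k,s^k)$ such that $\epsilon_k\to0$, $x^k\to x^*$ and $p_k(x^k,s^k)\to0$.*

*Proof.* By Lemma 1.1 and the continuity of $\nabla f$, we may assume that $f(x)=\xi^Tx$. For $\delta>0$, the set

$$A_k=\{(x,s)\in Z_k\mid\|x-x^*\|\le\delta,\ p_k(x,s)\le\delta\}$$

is compact. By (R3) and a diagonal argument, it suffices to show that $A_k$ contains a $(\delta,0)$-KKT point for all large $k$. Suppose that this fails for some $\delta$ and infinitely many $k$, and consider only those $k$. Put $\Phi=f+p_k$.

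We first build a descent field. At $w\in A_k$, the compact convex set $\{\nabla\Phi(w)-(v,0)\mid\|v\|\le\delta\}$ is disjoint from the dual of the linearized feasible cone. Strict separation gives a linearized feasible direction $d=(d_x,d_s)$ with

$$\nabla\Phi(w)^Td+\delta\|d_x\|<0. \tag{2.4}$$

After adding a small multiple of an MFCQ direction, we may also assume that $\nabla b_{ki}(w)^Td>0$ for all active $i$.

At points $w'$ near $w$, project $d$ onto $\ker Da_k(w')$. This defines a $C^1$ field that retains the strict inequalities. All these requirements are convex in $d$, so a partition of unity gives a $C^1$ field $V$ near $A_k$ that meets them on $A_k$. Normalize it so that $\nabla\Phi^TV=-1$. Then $V$ preserves $a_k$, strictly increases the active inequalities, and satisfies $\|V_x\|\le1/\delta$ on $A_k$.

Fix $\tau>0$ with $\tau/\delta<\delta/4$ and $\|\xi\|\tau/\delta<\delta/2$. For $y\in\Omega\cap B(x^*,\delta/2)$, let $(x(t),s(t))$ be the trajectory of $V$ that starts at $\sigma_k(y)$. As long as it stays in $A_k$ and $t\le\tau$,

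$$\|x(t)-y\|\le\tau/\delta+o(1),\qquad p_k(x(t),s(t))\le\|\xi\|\tau/\delta+o(1),$$

uniformly in $y$ as $k\to\infty$. For large $k$, it therefore reaches neither $\|x-x^*\|=\delta$ nor $p_k=\delta$. It cannot leave $Z_k$, so it exists in $A_k$ up to time $\tau$.

By (R3), we have $p_k\ge-o(1)$ and $\operatorname{dist}(x,\Omega)=o(1)$ uniformly on $A_k$. Hence $h(y)=r(x(\tau))$ is well defined and continuous. Since $\Phi$ decreases by $\tau$ along the trajectory, (R4) and (1.1) give

$$f(h(y))\le f(y)-\tau+o(1),\qquad\|h(y)-y\|\le\tau/\delta+o(1).$$

For large $k$, this implies (1.2) with constants $\delta/2$ and $\epsilon=2\tau/\delta$. Since $\tau$ is arbitrarily small, $x^*$ is not essentially stationary, a contradiction. □

**Example 2.1.** Minimize $(x_1-1)^2+(x_2-1)^2$ subject to $0\le x\le2e$ and $x_1x_2=0$. The elastic problem (2.2) has the exact KKT point $x_1=x_2=2/(2+\nu_k)$, $s=0$. Its limit is the origin, where the MPCC-LICQ holds and $z_1=z_2=-2$. The limit is thus neither strongly stationary nor degenerate.

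Along this sequence, the normalized multipliers in the proof of Theorem 4.3 of Coulibaly and Orban (2009) concentrate on the product constraint. The certificate that they produce is the zero vector. Theorem 2.1 and Corollary 5.2 show that no regular reformulation excludes this limit.

## 3. A Cyclic Elastic Framework

Assumption 1.1 is in force throughout this section. We first remove one pair $(x,\xi)\notin\mathcal U$, and then a compact set of such pairs.

**Definition 3.1.** *Let $M$ be $\mathbb R^m$ or the product of $\mathbb R^m$ with a circle. A* model *on $M$ is a pair of $C^\infty$ maps $g:M\to\mathbb R$ and $\pi:M\to\mathbb R^n$ such that $Y=\{g\ge0\}$ is compact and $\nabla g\ne0$ wherever $g=0$.*

*It is an* $\epsilon$-model *if $\pi(Y)$ lies within distance $\epsilon$ of $\Omega$ and there is a continuous map $\sigma:\Omega\to\{g>0\}$ with $\|\pi(\sigma(y))-y\|\le\epsilon$ for all $y\in\Omega$.*

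*It* avoids *a set $W\subseteq\mathbb R^n\times\mathbb R^n$ if $(\pi(w),\xi)\notin W$ whenever $w$ is a KKT point for minimizing $\xi^T\pi$ subject to $g\ge0$.*

Call a vector $V$ *admissible* at $w\in Y$ if $g(w)>0$ or $\nabla g(w)^TV\ge0$. At a KKT point, the derivative of the objective along any admissible vector is nonnegative.

By Sard's theorem, there are models $(g,\mathrm{id})$ on $\mathbb R^n$ with $g>0$ on $\Omega$ and with $Y$ inside any prescribed neighborhood of $\Omega$. We call them *neighborhood models*.

We use two elementary operations.

*Padding* replaces $g(w)$ with $g'(w,z)=g(w)-\|z\|^2$ and sets $\pi'(w,z)=\pi(w)$. The result is a model, and an $\epsilon$-model remains one. If $(w,z)$ is a KKT point, with multiplier $\zeta$, of an objective that does not depend on $z$, then $\zeta z=0$. Hence $\zeta g(w)=0$, and $w$ is a KKT point of the unpadded problem.

*Unrolling* turns a model on $\mathbb R^m\times\text{circle}$ into a model on $\mathbb R^{m+2}$. Pad with one variable and identify $\text{circle}\times\mathbb R$ with $\mathbb R^2\setminus\{0\}$. Then replace $(g',\pi')$ with $(\chi g'-(1-\chi),\chi\pi')$, where $\chi$ is a smooth cutoff with values in $[0,1]$, compactly supported in $\mathbb R^m\times(\mathbb R^2\setminus\{0\})$ and equal to one near the feasible set. KKT points again project to KKT points. The new constraint function equals $-1$ outside a compact set.

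Fix a $C^\infty$ function $\theta$ that vanishes on $(-\infty,\frac13]$, equals one on $[\frac23,\infty)$, and has positive derivative in between. The next lemma arranges several models around a circle so that one can always move forward.

**Lemma 3.1.** *Let $(g_j,\pi_j)$ be models on $\mathbb R^m$ with feasible sets $Y_j$, where $j$ is taken modulo $J\ge1$. Let $\varphi_j:\mathbb R^m\to\mathbb R^m$ be $C^\infty$ maps with $g_{j+1}\circ\varphi_j>0$ on $Y_j$, and let $\gamma>0$. There is a model $(G,\Pi)$ on $\mathbb R^{2m}\times(\mathbb R/J\mathbb Z)$, with variables $(q,t)$, that has the following properties.*

1. *For $t\in[j,j+\frac13]$, the pair $(G(\cdot,t),\Pi(\cdot,t))$ is the padded model $(g_j',\pi_j')$.*
2. *At each feasible $(q,t)$ with $t\in[j,j+1]$ there is an admissible vector $V$ with $t$-component one, as follows. If $t-j\notin(\frac13,\frac23)$, then $D\Pi\,V=0$ and $\Pi\in\pi_j(Y_j)\cup\pi_{j+1}(Y_{j+1})$. Otherwise, for some $w\in Y_j$ and $\Delta\in\mathbb R^n$,*

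$$\Pi=\pi_j(w)+\theta(t-j)\Delta,\qquad D\Pi\,V=\theta'(t-j)\Delta,\qquad\big\|\Delta-\pi_{j+1}(\varphi_j(w))+\pi_j(w)\big\|\le\gamma. \tag{3.1}$$

*Proof.* Pad each model with $m$ variables and fix $j$. For $\omega>0$ and $\tau\in[0,1]$, define diffeomorphisms of $\mathbb R^{2m}$ by

$$\Psi_\tau(w,z)=\omega^\tau R_\tau\big(w,\ z+\tau\varphi_j(w)/\omega\big),$$

where $R_\tau$ is the rotation of $\mathbb R^m\times\mathbb R^m$ through $\tau$ right angles, oriented so that $R_1(a,b)=(b,-a)$. Then $\Psi_0$ is the identity and

$$\Psi_1(w,z)=(\varphi_j(w)+\omega z,\ -\omega w).$$

Choose $\omega$ so small that, on the compact set $\{g_j'\ge0\}$,

$$g_{j+1}'\circ\Psi_1>0\quad\text{and}\quad\|\pi_{j+1}'(\Psi_1(w,z))-\pi_{j+1}(\varphi_j(w))\|\le\gamma. \tag{3.2}$$

For $t\in[j,j+1]$, put $\theta_1=\theta(t-j)$, $\theta_2=\theta(t-j-\frac13)$ and $v=\Psi_{\theta_1}^{-1}(q)$. Define

$$\Pi=(1-\theta_1)\,\pi_j'(v)+\theta_1\,\pi_{j+1}'(\Psi_1(v)),\qquad G=(1-\theta_2)\,g_j'(v)+\theta_2\,g_{j+1}'(\Psi_1(v)).$$

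These formulas give $(g_j'(q),\pi_j'(q))$ for $t\le j+\frac13$. Continued to $t\ge j+1$, they give $(g_{j+1}'(q),\pi_{j+1}'(q))$. The pieces therefore join smoothly, and the first property holds.

Work in the coordinates $(v,t)$ and let $V=\partial/\partial t$ in those coordinates. Where $\theta_2\in\{0,1\}$, we have $\partial_tG=0$, and the $v$-gradient of $G$ is nonzero on $\{G=0\}$. Where $0<\theta_2<1$ and $G=0$, (3.2) forces $g_j'(v)<0<g_{j+1}'(\Psi_1(v))$, so that $\partial_tG>0$. Thus zero is a regular value of $G$, and $V$ is admissible.

For $t\le j+\frac23$, feasibility means $g_j'(v)\ge0$. For $t\ge j+\frac23$, we have $q=\Psi_1(v)$ and $\Pi=\pi_{j+1}'(q)$, and feasibility implies $g_{j+1}'(q)\ge0$ by (3.2). Compactness follows, as does the second property with $v=(w,z)$ and $\Delta=\pi_{j+1}'(\Psi_1(v))-\pi_j'(v)$. □

With $J=1$, the lemma converts a continuous descent map into a smooth descent direction.

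**Lemma 3.2.** *Let $(x_0,\xi_0)\in(\mathbb R^n\times\mathbb R^n)\setminus\mathcal U$ with $\|\xi_0\|=1$. There is an open neighborhood $W$ of $(x_0,\xi_0)$ such that, for every $\epsilon>0$, some $\epsilon$-model on $\mathbb R^{2n+2}$ avoids $W$.*

*Proof.* If $x_0\notin\Omega$, a padded small neighborhood model will do. Otherwise, let $\delta\in(0,1)$ be a constant of continuous descent for $y\mapsto\xi_0^Ty$ at $x_0$, and set

$$W=\{(x,\xi)\mid\|x-x_0\|<\delta/4,\ \|\xi-\xi_0\|<\delta\}.$$

On $W$ we have $\|\xi\|<2$ and $0<\xi^T\xi_0<2$. We may assume that $\epsilon<\delta/4$.

Take $h$ as in (1.2) with a very small displacement. Replace it with $y\mapsto r\big(y+\chi(y)(h(y)-y)\big)$, where the cutoff $\chi$ equals one on $B(x_0,\delta/2)$ and is supported in the interior of $B(x_0,\delta)$. This gives a continuous map $h:\Omega\to\Omega$, unchanged on $B(x_0,\delta/2)$, and by (1.1) we can arrange that $\|h(y)-y\|\le\epsilon/4$. By (1.2) and compactness, there is $\kappa\in(0,\epsilon/4]$ such that

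$$\xi^T(h(y)-y)\le-3\kappa\quad\text{for }y\in\Omega\cap B(x_0,\delta/2)\text{ and }\|\xi-\xi_0\|\le\delta. \tag{3.3}$$

Let $\gamma=\kappa/6$. Choose a neighborhood model $(g,\mathrm{id})$ with $\|r(w)-w\|\le\gamma$ on $Y$. Approximate $h\circ r$ on $Y$ by a polynomial map $\varphi$, within $\gamma$ and closely enough that $g\circ\varphi>0$ on $Y$. Apply Lemma 3.1 with $J=1$, and set

$$\pi(q,t)=\Pi(q,t)+\kappa\,(\theta(t)-t)\,\xi_0,\qquad t\in[0,1].$$

The added term is smooth on the circle.

In (3.1), the vector $\Delta$ is within $3\gamma$ of $h(r(w))-r(w)$, and hence $\|\pi-r(w)\|\le\epsilon$. For the other values of $t$, the point $\pi$ is within $\gamma+\kappa$ of $\Omega$. So $(G,\pi)$ is an $\epsilon$-model, with $\sigma(y)=((y,0),0)$.

Let $(q,t)$ be feasible with $(\pi(q,t),\xi)\in W$. If $\theta'(t)=0$, then $\xi^TD\pi\,V=-\kappa\,\xi^T\xi_0<0$. Otherwise $r(w)\in B(x_0,\delta/2)$, and (3.3) gives $\xi^T\Delta\le-3\kappa+6\gamma=-2\kappa$. Then

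$$\xi^TD\pi\,V=\theta'(t)\big(\xi^T\Delta+\kappa\,\xi^T\xi_0\big)-\kappa\,\xi^T\xi_0<0.$$

In both cases $(q,t)$ is not a KKT point. Unrolling completes the proof. □

We now merge these local models. We place them around a circle and give the objective a slight downward slope in $t$. The lost height must be regained somewhere on the circle. We regain it only inside models that have no KKT point for the current position and gradient. The objective is not known in advance, so a further variable $u$ is used to detect the direction of its gradient.

**Theorem 3.1.** *Let Assumption 1.1 hold, let $K\subset\mathbb R^n\times\mathbb S^{n-1}$ be compact and disjoint from $\mathcal U$, and let $\epsilon_0>0$. There are $C^\infty$ maps $\hat\pi:\mathbb R^{5n+6}\to\mathbb R^n$ and $b:\mathbb R^{5n+6}\to\mathbb R^2$ with the following properties.*

1. *The set $\{b\ge-\frac12e\}$ is compact, and the LICQ holds on $S=\{b\ge0\}$.*
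2. *The set $\hat\pi(S)$ lies within $\epsilon_0$ of $\Omega$, and $\|\hat\pi(\sigma(y))-y\|\le\epsilon_0$ on $\Omega$ for some continuous $\sigma:\Omega\to S$.*
3. *If $s$ is a KKT point for minimizing $\xi^T\hat\pi$ over $S$, then $(\hat\pi(s),\xi)\notin K$.*

*Proof.* We may assume that $K$ is nonempty. Cover it with sets $W_0,\dots,W_{J-1}$ from Lemma 3.2. Choose $C^\infty$ functions $\chi_j\ge0$, compactly supported in $W_j$, whose sum is one near $K$. Choose $\rho>0$ such that $\sum_j\chi_j=1$ within distance $\rho$ of $K$, and such that $W_j$ contains all points within distance $\rho$ of the support of $\chi_j$.

Let $\alpha_j$ be a $C^\infty$ function on $\mathbb R/J\mathbb Z$ with $\alpha_j'=-1$ outside $(j,j+\frac13)$. Put

$$A(t,y,u)=\sum_j\chi_j(y,u)\,\alpha_j(t).$$

This function and its first derivatives are bounded. It is fixed before the small parameters $\beta$, $\kappa$ and $\epsilon$, which will be chosen in that order.

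Take $\epsilon$-models $(g_j,\pi_j)$ on $\mathbb R^{2n+2}$ that avoid $W_j$, with liftings $\sigma_j$. Let $\varphi_j$ be a sufficiently close polynomial approximation of $\sigma_{j+1}\circ r\circ\pi_j$ on $Y_j$. Apply Lemma 3.1 with $\gamma=\epsilon$. By (1.1) and (3.1), uniformly over the feasible set,

$$\operatorname{dist}(\Pi,\Omega)\to0\quad\text{and}\quad\|D\Pi\,V\|\to0\qquad\text{as }\epsilon\to0. \tag{3.4}$$

Impose the constraints $G(q,t)\ge0$ and $1-\|u\|^2\ge0$, where $u\in\mathbb R^n$, and define

$$\hat\pi(q,t,u)=\Pi(q,t)-\beta u+\kappa\,A\big(t,\Pi(q,t),u\big)\,u. \tag{3.5}$$

Let $\|\xi\|=1$. A KKT point of $\xi^T\hat\pi$ has multipliers $\zeta_1,\zeta_2\ge0$ such that

$$D\Pi^T\tilde\xi+\kappa\,(\xi^Tu)\,(\partial_tA)\,e_t=\zeta_1\nabla G, \tag{3.6a}$$

$$\beta\xi-\kappa\big(A\,\xi+(\xi^Tu)\nabla_uA\big)=2\zeta_2u. \tag{3.6b}$$

Here $e_t$ is the coordinate vector of $t$, the partial derivatives of $A$ are evaluated at $(t,\Pi,u)$, and $\tilde\xi=\xi+\kappa(\xi^Tu)\nabla_yA$.

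If $\kappa/\beta$ is small, the left side of (3.6b) is nonzero. Then $\zeta_2>0$ and $\|u\|=1$, and

$$u=\xi+O(\kappa/\beta),\qquad\tilde\xi=\xi+O(\kappa),\qquad\hat\pi=\Pi+O(\beta).$$

The constants depend only on $A$. We can therefore fix $\beta$ and then $\kappa$, independently of $\epsilon$, so that $\|\hat\pi-\Pi\|\le\epsilon_0/2$ at all feasible points and every KKT point satisfies

$$\xi^Tu\ge\tfrac12,\qquad\|\tilde\xi\|\le2,\qquad\|\tilde\xi-u\|\le\rho,\qquad\|(\Pi,u)-(\hat\pi,\xi)\|\le\rho. \tag{3.7}$$

By (3.4), we then fix $\epsilon\le\epsilon_0$ so that $\operatorname{dist}(\Pi,\Omega)\le\epsilon_0/2$ and $\|D\Pi\,V\|<\kappa/4$.

Suppose that a KKT point has $(\hat\pi,\xi)\in K$. By (3.7), $\sum_j\chi_j(\Pi,u)=1$. There are two cases.

Assume first that $t\in(j,j+\frac13)$ for some $j$ with $\chi_j(\Pi,u)\ne0$. Then $(\Pi,\tilde\xi)\in W_j$ by (3.7). By the first property in Lemma 3.1, the $q$-components of (3.6a) say that $q$ is a KKT point of $\tilde\xi^T\pi_j'$ subject to $g_j'\ge0$. This is impossible, because that model avoids $W_j$.

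Otherwise $\alpha_j'(t)=-1$ for every $j$ with $\chi_j(\Pi,u)\ne0$, and so $\partial_tA=-1$. Multiplying (3.6a) by the admissible vector $V$ gives

$$0\le\zeta_1\nabla G^TV=\tilde\xi^TD\Pi\,V-\kappa\,\xi^Tu<\frac\kappa2-\frac\kappa2=0,$$

which is again impossible. This proves the third property.

The second property holds with the lifting $q=(\sigma_0(y),0)$, $t=0$, $u=0$.

Finally, unroll the variables $(q,t)$, treating $u$ as a parameter. This leaves $(4n+6)+n$ Euclidean variables and preserves both properties. The two constraints involve disjoint sets of variables, and each has a nonzero gradient where it is active. The first equals $-1$ outside a compact set of its variables, and the second bounds $u$. The first property follows. □

## 4. Global Convergence

We now let $K$ exhaust the complement of $\mathcal U$.

**Theorem 4.1.** *Let Assumption 1.1 hold. There are a regular reformulation of the form*

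$$\underset{x\in\mathbb R^n,\ s\in\mathbb R^{5n+6}}{\text{minimize}}\ f(x)\quad\text{subject to}\ x-\hat\pi_k(s)=0,\ b_k(s)\ge0, \tag{4.1}$$

*and tolerances $\eta_k>0$, all independent of $f$, with the following properties. The constraints are $C^\infty$, include only two inequalities, and satisfy the LICQ. Moreover, for every continuously differentiable $f$:*

1. *if $(x^k,s^k)$ is an $(\epsilon_k,\eta_k)$-KKT point of (4.1) and $\epsilon_k\to0$, then every limit point of $\{x^k\}$ is feasible and essentially stationary;*
2. *every essentially stationary point is the limit of such a sequence.*

*Proof.* Apply Theorem 3.1 with $\epsilon_0=1/k$ and

$$K_k=\{(x,\xi)\mid\|x\|\le k,\ \|\xi\|=1,\ \operatorname{dist}((x,\xi),\mathcal U)\ge1/k\}.$$

Its first two properties give the LICQ and (R1)–(R4), with $p_k=0$.

Call $(x,\xi)$ an *exact pair* if $x=\hat\pi_k(s)$ for some KKT point $s$ of $\xi^T\hat\pi_k$ over $\{b_k\ge0\}$. For (4.1), the first condition in (2.3) reads $\|\nabla f(x)-\lambda\|\le\epsilon$. The second does not involve $f$, and for $\eta=0$ it implies that $(x,\lambda)$ is an exact pair.

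Choose $\eta_k>0$ so that, whenever the second condition holds with $\eta=\eta_k$ and $\|\lambda\|\le k$, the pair $(x,\lambda)$ is within $1/k$ of an exact pair. Such a choice exists. Otherwise, for fixed $k$, there would be a sequence of violations with $\eta\to0$. Its points $(x,s)$ are bounded by the first property in Theorem 3.1. Its multipliers $\zeta$ are bounded by the LICQ and approximate complementarity. A convergent subsequence yields an exact pair, a contradiction.

Now let $x^k\to x^*$ along a subsequence of $(\epsilon_k,\eta_k)$-KKT points. Then $\lambda^k\to\nabla f(x^*)$, so there are exact pairs $(\hat x^k,\xi^k)\to(x^*,\nabla f(x^*))$. Since $\hat x^k$ is within $1/k$ of $\Omega$, the point $x^*$ is feasible.

If $\nabla f(x^*)=0$, then $x^*$ is essentially stationary. Otherwise, for large $k$, the pair $(\hat x^k,\xi^k/\|\xi^k\|)$ lies outside $K_k$ and hence within $1/k$ of $\mathcal U$. Lemma 1.1 gives $(x^*,\nabla f(x^*))\in\mathcal U$. This proves the first claim. The second is Theorem 2.1. □

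Theorems 2.1 and 4.1 together show that (4.1) is optimal. For every objective, each limit of its approximate KKT points is also such a limit for every other regular reformulation.

## 5. Semialgebraic and Complementarity Constraints

We now describe $\mathcal U$ without reference to descent maps.

Let $\psi$ be continuous on a set $A$, let $x\in A$, and put $L=\{y\in A\mid\psi(y)<\psi(x)\}$. We say that $x$ is *trivial* for $\psi$ on $A$ if $L$ is contractible near $x$ in the following sense. Every neighborhood $U$ of $x$ contains a neighborhood $U'$ such that every continuous map $\mathbb S^i\to L\cap U'$, $i\ge-1$, extends over the ball with values in $L\cap U$. This property is invariant under homeomorphisms that preserve $\psi$. Local minimizers are nontrivial, as the case $i=-1$ shows.

We use the triangulation theorem for functions (Coste, 2000, Theorem 4.5). It states that if $\psi$ is continuous and definable on a compact definable set $A$, there is a homeomorphism from a finite simplicial complex onto $A$ under which $\psi$ becomes affine on each simplex. The next lemma is a standard consequence.

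**Lemma 5.1.** *Let $\psi$ be continuous and definable on a compact definable set $A$. Then $\psi$ takes finitely many values at nontrivial points. If none of them lies in $(t_0,t_1]$, the inclusion of $A\cap\{\psi\le t_0\}$ in $A\cap\{\psi\le t_1\}$ is a homotopy equivalence.*

*Proof.* Assume that $A$ is a complex and that $\psi$ is affine on its simplices. If $\psi(x)$ is not the value of a vertex, the smallest simplex containing $x$ has a vertex $v$ with $\psi(v)<\psi(x)$. In a small ball around $x$, the set $L$ is star-shaped about a point of the segment from $x$ to $v$. So $x$ is trivial, and the first claim follows.

Let $S$ be a simplex on which $\psi$ has the constant value $t$. Let $\ell(S)$ be the subcomplex of its link spanned by the vertices with $\psi<t$. Near a relative interior point of $S$, the set $L$ is the product of a ball, an open interval, and the part of the link where $\psi<t$. The last factor deformation retracts onto $\ell(S)$, by reducing the weights of the other vertices to zero. Triviality of the point therefore means that $\ell(S)$ is contractible.

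In the same way, $\{\psi\le t\}$ deformation retracts onto the subcomplex spanned by its vertices. When $t$ crosses a vertex value in $(t_0,t_1]$, that subcomplex grows by the joins $S*\ell(S)$, where $S$ ranges over the simplices at level $t$. Add them in order of increasing dimension of $S$. Each is attached along $\partial S*\ell(S)$. Both joins are contractible, so each attachment is a homotopy equivalence. □

**Theorem 5.1.** *Let $\Omega$ be nonempty, compact and definable. Then $\mathcal U$ is the closure of*

$$\mathcal T=\{(x,\nabla\psi(x))\mid\psi\text{ is convex, semialgebraic and }C^1,\text{ and }x\text{ is nontrivial for }\psi\text{ on }\Omega\}.$$

*Proof.* We first show that $\mathcal T\subseteq\mathcal U$. Suppose that $\psi$ admits continuous descent at $x$. The definable set $\Omega\cap\{\psi\le\psi(x)\}$ is locally contractible. A map $\alpha:\mathbb S^i\to L$ with values close to $x$ therefore has an extension $\bar\alpha$ over the ball, with values in that set and close to $x$.

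For $h$ as in (1.2), the map $h\circ\bar\alpha$ takes its values in $L$. If the displacement of $h$ is small enough, the homotopy $r((1-t)\alpha+t\,h\circ\alpha)$ also stays in $L$ and close to $x$, because $L$ is open in $\Omega$ and the image of $\alpha$ is compact. Hence $x$ is trivial. Since $\mathcal U$ is closed, it contains the closure of $\mathcal T$.

Conversely, let $(x_0,\xi_0)\in\Omega\times\mathbb R^n$ lie outside that closure. Taking $\psi=0$ shows that $\xi_0\ne0$, and we may scale so that $\|\xi_0\|=1$. There are $\rho>0$ and $c\in(0,\frac14]$ such that $(x,\xi)\notin\mathcal T$ whenever $x\in B(x_0,2\rho)$ and $\xi$ is a positive multiple of a vector in $B(\xi_0,2c)$. Define the convex cone

$$\Gamma=\{d\mid\xi_0^Td+c\|d\|\le0\}.$$

*Claim.* For each $\epsilon\in(0,\rho]$ there is $\epsilon'\in(0,\epsilon)$ with the following property. If $v\in\Omega\cap B(x_0,\rho)$ and $a\in B(v,\epsilon')$, then every continuous map from $\mathbb S^i$, $i\ge-1$, to $\Omega\cap(a+\Gamma)\cap B(v,\epsilon')$ extends over the ball with values in $\Omega\cap(a+\Gamma)\cap B(v,\epsilon)$.

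To prove the claim, put $\tau=c\epsilon/8$. By (1.1), choose $\epsilon'\le\tau$ so that $r(B(v,\epsilon'))\subseteq B(v,\tau)$ for all $v\in\Omega$. Let $A=\Omega\cap B(v,\epsilon)$ and

$$\psi_0(y)=\xi_0^T(y-a)+c\|y-a\|,\qquad\psi_1(y)=\xi_0^T(y-v)+2c\|y-v\|-2\tau.$$

By Lemma 5.1, there is $\eta\in(0,\tau]$ such that every point with $0<\psi_1\le\eta$ is trivial for $\psi_1$ on $A$. Set

$$T=16\tau^2,\qquad\psi=(\psi_0^+)^2+T\eta^{-2}(\psi_1^+)^2.$$

This function is convex, semialgebraic and $C^1$. Consider $y\in A$ with $0<\psi(y)\le T$.

If $\|y-v\|<\epsilon$, then $A$ coincides with $\Omega$ near $y$, and $\nabla\psi(y)$ is a positive multiple of a vector in $B(\xi_0,2c)$. So $y$ is trivial.

If $\|y-v\|=\epsilon$, then $\psi_1(y)\le\eta$ and

$$\psi_0(y)\le\psi_1(y)+4\tau-c\epsilon=\psi_1(y)-4\tau<0.$$

Thus $\psi_1(y)>0$, and near $y$ the function $\psi$ is a strictly increasing function of $\psi_1$. Again $y$ is trivial.

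By Lemma 5.1, the inclusion of $A\cap\{\psi=0\}$ in $A\cap\{\psi\le T\}$ is a homotopy equivalence. On $B(v,\tau)$ we have $\psi_1\le0$ and $\psi_0\le4\tau$, so $\psi\le T$ there. A map as in the claim takes its values in $A\cap\{\psi=0\}$. Coning it to $v$ and applying $r$ extends it within $\Omega\cap B(v,\tau)\subseteq A\cap\{\psi\le T\}$. It therefore also extends within $A\cap\{\psi=0\}$, which is contained in $a+\Gamma$. The claim is proved.

We now construct a descent map with displacement at most a given $\epsilon\le\rho$. Put $\epsilon_n=\epsilon/2$, and $\epsilon_{i-1}=\epsilon_i'/2$ for $i=n,\dots,0$, where $\epsilon_i'$ is given by the claim. The vector $d=-\epsilon_{-1}\xi_0/(n+1)$ is interior to $\Gamma$. Choose $\mu\in(0,\epsilon_{-1}]$ so that $B(d,\mu)\subset\operatorname{int}\Gamma$.

Triangulate $\Omega\cap B(x_0,\rho)$ with cells of diameter at most $\mu$. For each $i$-simplex $S$, pick $y_S\in S$ and put $a_S=y_S+(n+1-i)d$. We define $h$ by induction on $i$ so that

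$$h(S)\subseteq\Omega\cap(a_S+\Gamma)\cap B(y_S,\epsilon_i). \tag{5.1}$$

If $S'$ is a proper face of $S$, then $a_{S'}-a_S\in\Gamma$. Hence $h(\partial S)$ lies in $\Omega\cap(a_S+\Gamma)\cap B(y_S,\epsilon_i')$, and the claim extends $h$ over $S$.

For $y\in S$, (5.1) gives $\|h(y)-y\|\le\epsilon$ and $h(y)-y\in B(d,\mu)+\Gamma\subseteq\operatorname{int}\Gamma$. This is (1.2) with $\delta=\min\{\rho,c\}$. Therefore $(x_0,\xi_0)\notin\mathcal U$. □

If "nontrivial" is replaced by "a local minimizer" in the definition of $\mathcal T$, the closure describes stationarity with respect to the limiting normal cone. Regular reformulations must accept, in addition, the points at which the local strict sublevel set is nonempty but not contractible.

For linear constraints the criterion is simpler. Let $T_\Omega(x)$ be the tangent cone, and let

$$\mathcal D(x,\xi)=\{d\in T_\Omega(x)\mid\xi^Td<0\}$$

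be the set of feasible descent directions.

**Corollary 5.1.** *If $\Omega$ is a nonempty finite union of polytopes, then $\mathcal U$ is the closure of the set of pairs $(x,\xi)\in\Omega\times\mathbb R^n$ for which $\mathcal D(x,\xi)$ is not contractible.*

*Proof.* Translate $x$ to the origin, so that $\Omega$ coincides with $T_\Omega(0)$ in a small ball $B$. Let $\psi$ be convex and $C^1$, and put $\mathcal D=\mathcal D(0,\nabla\psi(0))$. By convexity, $L\cap B\subseteq\mathcal D$, and both sets are stable under multiplication by scalars in $(0,1]$. A small multiple of any compact subset of $\mathcal D$ lies in $L\cap B$.

The inclusion is therefore a weak homotopy equivalence for every small $B$. Since $\mathcal D$ is semialgebraic, the origin is trivial if and only if $\mathcal D$ is contractible. Now apply Theorem 5.1, noting that linear functions $\psi$ realize every $\xi$. □

**Corollary 5.2.** *Let the MPCC-LICQ hold at a feasible point $x$ of (MPCC). Then $x$ is essentially stationary if and only if it is C-stationary.*

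*Proof.* Complete the active constraint functions to a coordinate system centered at $x$. In these coordinates, $\Omega$ is locally a product of factors $\{0\}$, $\mathbb R$, $\mathbb R_+$ and $C=\{(a,b)\ge0\mid ab=0\}$. The components of the gradient along the constraint coordinates are the multipliers. By Lemma 1.1, we may apply Corollary 5.1 to the intersection of this product with a cube.

Each tangent cone near the origin is again such a product, and each factor is generated by at most two rays. Call a ray descending if $\xi$ is negative on it. Shrinking the components along the other rays to zero shows that $\mathcal D$ is homotopy equivalent to the join of the finite sets of descending rays of the factors.

If some factor has exactly one descending ray, this join is a cone and is contractible. Otherwise it is empty or a sphere. So $\mathcal D$ fails to be contractible exactly when $\xi$ vanishes on the factors $\mathbb R$, is nonnegative on the factors $\mathbb R_+$, and has either two nonnegative or two negative components on each factor $C$.

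At a nonzero point of a factor $C$, the condition forces one of its two components to vanish. Taking the closure at the origin therefore gives precisely the conditions of C-stationarity. □

Thus, for a compact MPCC that satisfies the MPCC-LICQ everywhere, every C-stationary point is a limit of approximate KKT points of every regular reformulation.

Without the MPCC-LICQ, the optimal reformulation can exclude C-stationary points. Minimize $x_1-x_2-2x_3$ subject to $\min\{x_1,x_2\}=0$, $x_3\le x_1$, $x_3\le x_2$ and $-e\le x\le e$. The origin is C-stationary, with multipliers $(2,0)$ for the two coupling inequalities and $z=(-1,-1)$. Near the origin the feasible set is $C\times\mathbb R_-$, and the gradient has components $(1,-1)$ on $C$. By the preceding proof, the origin is not essentially stationary.

One might look for a multiplier rule that describes $\mathcal U$ in general. No effective rule exists. We use the theorem of Novikov that no algorithm decides whether a given finite simplicial complex is contractible; see Tancer (2016, Appendix A).

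**Corollary 5.3.** *No algorithm decides whether the origin is essentially stationary for a given problem (MPCC) with a linear objective, affine constraint functions, integer coefficients and a compact feasible set.*

*Proof.* Given a graph on $\{1,\dots,n\}$, minimize $-e^Tx$ over

$$\Omega=\{x\in[0,1]^n\mid\min\{x_i,x_j\}=0\text{ for all distinct nonadjacent }i,j\}.$$

Consider $(x,\xi)\in\Omega\times\mathbb R^n$ near $(0,-e)$. If $x\ne0$, the vector $x$ is a descent direction tangent to every face of the cube that lies in $\Omega$ and contains $x$. Then $\mathcal D(x,\xi)$ is star-shaped about that vector.

If $x=0$, then $\mathcal D(0,\xi)=T_\Omega(0)\setminus\{0\}$, which deformation retracts onto the clique complex of the graph. By Corollary 5.1, the origin is essentially stationary if and only if that complex is not contractible.

Every finite complex is homeomorphic to its barycentric subdivision, which is the clique complex of a graph computable from it. Novikov's theorem completes the proof. □

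When the complex is acyclic but not contractible, the origin is unavoidable although all nearby sets $\mathcal D$ have the homology of a point. Homology therefore cannot replace homotopy in Corollary 5.1.

## 6. Discussion

On compact, locally contractible feasible sets, structured and unstructured degeneracy admit a single first-order theory. The best guarantee of a regular reformulation is essential stationarity, and one reformulation attains it for all objectives. Under the MPCC-LICQ that guarantee is C-stationarity, so strong stationarity requires more than a first-order test on regular subproblems.

The results have three limitations.

First, they concern the points that pass a first-order termination test. They do not say how likely a particular descent method is to return such a point.

Second, the construction of §3 starts from the maps of Definition 1.1 and uses widely separated scales. We make no claim about the cost of forming or solving (4.1).

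Third, continuity in (R4) cannot be dropped from Theorem 2.1. The system

$$x_1=(1-s)u,\qquad x_2=su,\qquad s(1-s)=0,\qquad0\le u\le1$$

satisfies the LICQ and separates the two branches of a complementarity constraint. It excludes the origin for the gradient $(-1,-1)$. In exchange, it accepts the origin for the gradient $(1,-1)$, where the origin is not essentially stationary.

We do not know whether the auxiliary variables in Theorem 4.1 are necessary. It would also be useful to find classes of degenerate MPCCs for which an optimal reformulation can be written down explicitly.
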